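\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{Valence independent formulas for loop models\\ and deformations of the Toda lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Hermitian matrix models whose eigenvalues have an additional pair interaction, given by an arbitrary symmetric power series. The main example is the $O(\nn)$ loop model on random maps, for any $\nn$. We prove that at every matrix size the free energy satisfies a closed system of lattice equations in two fields which does not involve the potential. The system is a hierarchy of commuting flows deforming the Toda lattice. Its equations are formal series, with finite range in each degree. We also prove the converse. Every formal deformation of the Toda hierarchy which has a tau function and restricts to open chains comes from exactly one pair interaction, once the times are normalized and up to local redefinitions of the free energy. For each pair interaction we derive valence independent formulas for the one-cut equilibrium measure and for the generating functions $e_g$ of all genera, extending formulas of Waters. For the $O(\nn)$ model with trivalent loop vertices we show that the lattice is Hamiltonian. All results are statements about formal power series.
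\end{abstract}

\section{Introduction and statement of results}

\subsection{Background on valence independent formulas}

Let $M$ be an $N\times N$ GUE matrix with density proportional to $\exp(-\tr M^2/2\epsilon)$. Put $p_j=\tr M^j$ and $x=\epsilon N$. The formal expansion
\begin{align}
\log \mathbb{E}\exp\Big(\frac1\epsilon\sum_{j\ge0}t_jp_j\Big)=\sum_{g\ge0}\epsilon^{2g-2}e_g(x,t) \label{top}
\end{align}
defines generating functions for maps of genus $g$, in which $x$ marks faces and $t_j$ marks vertices of valence $j$. The potential is $V(\lambda)=\frac12\lambda^2-\sum t_j\lambda^j$. Its equilibrium measure $\psi$ is supported between the endpoints $\alpha_\pm=u\pm2\sqrt z$, and has the form
\begin{align}
x\psi(\lambda)=\frac1{2\pi}\,h(\lambda)\,y(\lambda),\qquad y(\lambda)=\sqrt{4z-(\lambda-u)^2}. \label{psi}
\end{align}

Waters \cite{W1,W2} calls a formula \emph{valence independent} if the potential enters it only through $u$, $z$ and their $x$-derivatives. He gave such formulas for the Taylor coefficients of $h$ at $\alpha_\pm$. He deduced that, in the present normalization,
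\begin{align}
e_1=\frac1{24}\log\frac{x^2(z_x^2-zu_x^2)}{z^2}. \label{waters}
\end{align}
Together with the moment expansion of \cite{ACKM}, his formula for $h$ gives a valence independent expression for each $e_g$ with $g\ge2$. Such expressions also follow from Dubrovin's description of the GUE by a Frobenius manifold; see \cite{Yang}.

There is an exact version of this phenomenon at finite $N$. Let $\nu$ be a positive measure on $\mathbb R$ with infinite support and finite moments. With $p_j=\sum_i\lambda_i^j$, set
\begin{align}
Z_N=\frac1{N!}\int\prod_{i<i'}(\lambda_i-\lambda_{i'})^2\exp\Big(\sum_{j\ge1}t_jp_j\Big)\,d\nu(\lambda_1)\cdots d\nu(\lambda_N),\qquad Z_0=1. \label{ZN}
\end{align}
Write $F_N=\log Z_N$, $\partial_j=\partial/\partial t_j$ and $\Delta F_N=F_{N+1}-2F_N+F_{N-1}$, and define
\begin{align}
U_N=\partial_1(F_{N+1}-F_N),\qquad R_N=\exp\Delta F_N\quad(N\ge1),\qquad R_0=0. \label{UR}
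\end{align}
These are recurrence coefficients of orthogonal polynomials, and $u,z$ are their continuum limits. Let $L$ be the tridiagonal matrix with $L_{nn}=U_n$, $L_{n,n-1}=R_n$ and $L_{n,n+1}=1$. Then
\begin{align}
\partial_j(F_{N+1}-F_N)=(L^j)_{NN},\qquad \partial_j\partial_kF_N=\Omega^0_{jk}(N):=\sum_{a<N\le b}(L^j)_{ab}(L^k)_{ba}. \label{toda}
\end{align}
This is the Toda hierarchy, and its first equation is $\partial_1^2F_N=R_N$. The right hand sides involve only the $U_n,R_n$ with $n$ near $N$. They contain neither $\nu$ nor $t$.

In this article we ask which other free energies satisfy equations of this kind.

\subsection{Background on pair interactions and loop models}

A \emph{pair interaction} is a symmetric formal series $s(\lambda,\mu)=\sum_{j,k\ge0}s_{jk}\lambda^j\mu^k$ with complex coefficients and $s_{00}=0$. It modifies the model by inserting the factor
\begin{align}
\exp\Big(\frac12\sum_{i,i'}s(\lambda_i,\lambda_{i'})\Big)=\exp\Big(\frac12\sum_{j,k\ge0}s_{jk}p_jp_k\Big),\qquad p_0=N, \label{pair}
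\end{align}
in (\ref{top}) and (\ref{ZN}). From now on $e_g,Z_N,F_N,U_N,R_N$ refer to the modified model. Its equilibrium measure $\psi$ is the ordinary equilibrium measure of the potential $V(\lambda)-x\int s(\lambda,\mu)\psi(\mu)\,d\mu$. This condition determines $\psi$ as a formal series, and (\ref{psi}) then defines $u$, $z$ and $h$.

The $O(\nn)$ model \cite{K1} enumerates maps carrying disjoint loops, each of weight $\nn$. One adds $\nn$ Hermitian matrices $B$, each with weight $\exp(-\frac1{2\epsilon}\tr(B^2-\sum\ell_{ab}BM^aBM^b))$, where $\ell_{00}=0$. The parameter $\ell_{ab}=\ell_{ba}$ marks a vertex on a loop with $a$ further edges on one side and $b$ on the other. Integrating out these matrices gives (\ref{pair}) with
\begin{align}
s(\lambda,\mu)=-\nn\log\Big(1-\sum\ell_{ab}\lambda^a\mu^b\Big), \label{On}
\end{align}
and now $\nn$ may be any complex number. In the usual model the loop vertices are trivalent, so that $s=-\nn\log(1-c(\lambda+\mu))$. Valence independence refers to the vertices which are not on loops.

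Eynard and Kristjansen solved this model by a moment method \cite{EK1,EK2}. Topological recursion computes it in every genus \cite{BE}, and applies to general pair interactions \cite{BEO}. The relation of the model to integrable hierarchies is raised as an open point in the conclusion of \cite{EK2}. That discussion is mainly about scaling limits, whereas we treat the model before any limit is taken. Some special values are understood: $\nn=0$ and $\nn=-2$ reduce to one-matrix models, and $\nn=1$ leads to a Pfaffian lattice \cite{CHHL}.

For general $\nn$, the closest work known to us is that of Kostov \cite{K2}. He wrote $Z_N$ as the exponential of a second order differential operator applied to the one-matrix partition function, and transported the Hirota equations through this operator. Each of the resulting equations contains derivatives in infinitely many times. We start from the same operator, and obtain equations which close on the two fields $U$ and $R$.

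\subsection{Results}

Give $U_n$ degree $1$ and $R_n$ degree $2$, for $n\in\mathbb Z$. We place $U_n$ on the site $n$, and $R_n$ on the bond joining the sites $n-1$ and $n$. A monomial is \emph{connected} if, for some $a\le0\le b$, it is a product of positive powers of all of $R_{a+1},\dots,R_b$ and nonnegative powers of $U_a,\dots,U_b$. Its \emph{length} is $b-a+1$. There are finitely many connected monomials of each degree.

A \emph{site series} is a formal linear combination of connected monomials. A \emph{bond series} is a site series divisible by $R_0$. We write $f(n)$ for the series $f$ with all indices increased by $n$.

\begin{definition}
A \emph{valence independent lattice} consists of site series $A_j$ and bond series $\Omega_{jk}=\Omega_{kj}$, for $j,k\ge1$, with the following properties.
\begin{itemize}
\item[(i)] The terms of lowest degree in $A_j$ and $\Omega_{jk}$ are $(L^j)_{00}$ and $\Omega^0_{jk}(0)$. Also $A_1=U_0$, and $A_j=U_0^j$ when all $R_n$ vanish.
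\item[(ii)] The derivations defined by
\begin{align}
\partial_j\log R_n=A_j(n)-A_j(n-1),\qquad \partial_jU_n=\Omega_{1j}(n+1)-\Omega_{1j}(n) \label{flows}
\end{align}
commute, and satisfy $\partial_kA_j(n)=\Omega_{jk}(n+1)-\Omega_{jk}(n)$.
\end{itemize}
\end{definition}

Condition (ii) expresses the compatibility of the equations
\begin{align}
\Delta F_N=\log R_N,\qquad\partial_j(F_{N+1}-F_N)=A_j(N),\qquad\partial_j\partial_kF_N=\Omega_{jk}(N). \label{lattice}
\end{align}
Thus the flows commute, the $A_j$ are conserved densities, and $e^{F_N}$ is a tau function. Connectedness says that the system splits into two independent systems when one $R_n$ vanishes. This is what allows it to be restricted to $N\ge0$, or to a finite open chain. The last requirement in (i) normalizes the times.

There is a trivial way to change a lattice. Given a bond series $G$, replace $F_N$ by $F_N+G(N)$, and rewrite (\ref{lattice}) in terms of the new fields $U,R$. We call the resulting lattice \emph{equivalent} to the original one. This is the lattice version of a normal Miura transformation \cite{DLYZ}.

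\begin{theorem}\label{main}
\begin{itemize}
\item[(a)] For each pair interaction $s$ there is a valence independent lattice $\LL_s$, whose coefficients are polynomials in the $s_{jk}$, with the following property. For every $\nu$, the free energies $F_N$ satisfy (\ref{lattice}) as formal series in $t$ and $s$. The first equation holds for $N\ge1$ and the others for $N\ge0$.
\item[(b)] Every valence independent lattice is equivalent to $\LL_s$ for exactly one pair interaction $s$.
\end{itemize}
\end{theorem}

In part (b) no matrix integral is assumed. The eigenvalue gas is recovered from the equations.

The next theorem concerns the genus expansion. Put $\lambda=u+2\sqrt z\cos\theta$, and define polynomials $a_j$, $C_{jk}$ in $u,z$ and $q_j$ in $\lambda,u,z$ by
\begin{align*}
\lambda^j=a_j+2\sum_{l\ge1}a_{jl}\cos l\theta,\qquad C_{jk}=\sum_{l\ge1}l\,a_{jl}a_{kl},\qquad q_j(\lambda)=\sum_{l\ge1}l\,a_{jl}\cos l\theta .
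\end{align*}
Regard $s$ and $C$ as matrices and $a$ as a vector, with indices $j,k\ge0$, and set
\begin{align}
P=(1-sC)^{-1}s,\qquad\rho=a\cdot Pa,\qquad H(\lambda)=1+q(\lambda)\cdot Pa. \label{PrhoH}
\end{align}
If $u,z$ have degrees $1,2$, then $C_{jk}$ is homogeneous of degree $j+k$, and it vanishes when $jk=0$. So $P$, $\rho$, $H$ and $\det(1-sC)$ are well defined power series in $u,z$ and $\lambda$. They depend on $s$ but not on $x$ or $t$.

\begin{theorem}\label{genus}
For every pair interaction, the following identities of formal series in $x,t$ hold.
\begin{itemize}
\item[(a)] Write $h=\sum h_k(\lambda-\alpha_+)^k$ and $H=\sum H_k(\lambda-\alpha_+)^k$, and put $h_{-1}=h_{-2}=0$. Then
\begin{align}
(4k+2)(z_x+\sqrt z\,u_x)\,h_k=2H_k+4\sqrt z\,\partial_xh_{k-1}+\partial_xh_{k-2}-\Big(ku_x+(k-1)\frac{z_x}{\sqrt z}\Big)h_{k-1}. \label{hrec}
\end{align}
\item[(b)] In genus zero and one,
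\begin{align}
\partial_x^2e_0&=\log\frac zx+\rho(u,z), \label{e0}\\
e_1&=\frac1{24}\log\frac{x^2(z_x^2-zu_x^2)}{z^2}-\frac1{48}\log\big((1+z\rho_z)^2-z\rho_u^2\big)-\frac12\log\det(1-sC). \label{e1}
\end{align}
\item[(c)] For each $g\ge2$ there are a constant $\gamma_g$ and an integer $k_g$, independent of $s$, such that
\begin{align}
e_g=\gamma_gx^{2-2g}+\frac{\mathcal E_g}{z^{k_g}(z_x^2-zu_x^2)^{k_g}}. \label{eg}
\end{align}
Here $\mathcal E_g$ is a polynomial in $\partial_x^ru,\partial_x^rz$ for $1\le r\le3g-2$. Its coefficients lie in $\C[[u,z]]$ and depend only on $s$.
\end{itemize}
Moreover $s\mapsto\rho$ is a bijection from pair interactions onto power series in $u,z$ without constant term.
\end{theorem}

By the last statement, the planar formula (\ref{e0}) determines the lattice and the formulas in all genera.

\begin{theorem}\label{ham}
Suppose that for some constant $b$ the series $(1-b\lambda)\partial_\lambda s+(1-b\mu)\partial_\mu s$ has the form $f(\lambda)+f(\mu)$. Then the flows of $\LL_s$ are Hamiltonian for a translation invariant Poisson bracket with finite range in each degree, and the quantities $\sum_nA_j(n)$ are in involution. This applies to the $O(\nn)$ model with trivalent loop vertices, for every $\nn$.
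\end{theorem}

Several of the ideas used here have precedents. Buryak, Posthuma and Shadrin showed that Givental's second order operators preserve the polynomiality of hierarchies of PDEs \cite{BPS}. Bargheer, Beisert and Loebbert constructed spin chains whose range grows with the order of perturbation \cite{BBL}. Our terms $s_{0k}$ and $s_{jk}$ are analogous to their boost and bilocal deformations. The principle that integrable deformations should be parametrized by two-body scattering is developed in \cite{DDY}.

Classification theorems are known for lattices of Toda type with nearest neighbour interaction \cite{Yam}, and for scalar Hamiltonian PDEs with a tau function and nonzero dispersion \cite{DLYZ,HI}. For long range deformations of classical lattices, \cite{VMSM} lists the known constructions and notes that their completeness is open. Theorem \ref{main}(b) gives a complete classification for the Toda lattice within the class defined above.

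\subsection{Examples}

For $s=s_{11}\lambda\mu$, the first equation of the lattice is
\begin{align*}
\partial_1^2F_N=R_N+s_{11}R_N(R_N-U_{N-1}U_N)+O(s_{11}^2).
\end{align*}
For the $O(\nn)$ model with $s=-\nn\log(1-c(\lambda+\mu))$ it is
\begin{align*}
\partial_1^2F_N=R_N\big(1-c(U_{N-1}+U_N)\big)^{\nn}\Big(1+\frac{\nn(\nn-1)}2c^2(R_{N-1}+R_{N+1})\Big)+O(c^3).
\end{align*}
Both are obtained by expanding formulas (\ref{Phi}) and (\ref{tilde}) below. For the same loop model, the series in Theorem \ref{genus} begin with
\begin{align*}
\rho=2\nn cu+\nn c^2\big(2u^2+(\nn+2)z\big)+O(c^3),\qquad\log\det(1-sC)=-\nn c^2z+O(c^3).
\end{align*}

When $s=0$ we have $H=1$ and $\rho=0$. Then (\ref{hrec}) reproduces the coefficients of $h$ found in \cite{W1}, and (\ref{e1}) becomes (\ref{waters}).

\section{Construction of the lattice $\LL_s$}

This section proves Theorem \ref{main}(a). In section 2.1 we characterize site and bond series by their values on finite chains. In section 2.2 we define $\LL_s$ on each finite chain by a change of variables in the Toda hierarchy. This change of variables is not local. In section 2.3 we show that the resulting equations are local nevertheless, and in section 2.4 we return to the partition function.

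We write $X_j$ for the derivations (\ref{flows}) of the Toda hierarchy (\ref{toda}), and put $X_0=0$. The derivation $X_j$ raises degrees by $j$.

\subsection{Cutting a chain}

The \emph{chain of length $K$} has variables $U_0,\dots,U_{K-1},R_1,\dots,R_{K-1}$, with $R_0=R_K=0$. Setting $R_a=0$ cuts it into chains of lengths $a$ and $K-a$.

Suppose that to each site of each chain we attach a power series in the variables of that chain. We say that this family \emph{respects cuts} if, on setting $R_a=0$, the series at any site becomes the series attached to that site in its own piece. For a family attached to bonds we ask the same, and also that the series at the bond $a$ becomes zero.

\begin{lemma}\label{cut}
A family attached to sites (or bonds) respects cuts if and only if it is given by the shifts $f(n)$ of a site (or bond) series $f$. The series $f$ is unique.
\end{lemma}
\begin{proof}
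Connected monomials clearly respect cuts. Conversely, take a monomial of the series at position $n$, and cut every bond whose variable does not occur in it. The monomial survives. It therefore belongs to the piece containing $n$, and is divisible by all the bond variables of that piece. So it is connected. Its coefficient can be read from that piece alone, and hence does not depend on the original chain.
\end{proof}

In particular a lattice restricts to every chain. An identity between its series holds if it holds on all chains.

Suppose that $\widetilde U_n=U_n+\cdots$ and $\widetilde R_n=R_n(1+\cdots)$ respect cuts, where the dots are terms of higher degree. Then the inverse change of variables respects cuts, since $\widetilde R_a=0$ is equivalent to $R_a=0$. For a bond series $G$ this applies to
\begin{align*}
\widetilde U_n=U_n+\partial_1\big(G(n+1)-G(n)\big),\qquad\widetilde R_n=R_ne^{\Delta G(n)}.
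\end{align*}
Thus the substitution $F\mapsto F+G$ does produce a valence independent lattice. Such substitutions can be composed and inverted.

\subsection{The change of variables}

On the chain of length $K$, put $\sigma_j(n)=\sum_{m<n}(L^j)_{mm}$ for $0\le n\le K$ and $j\ge0$. Since $X_k\sigma_j(n)=\Omega^0_{jk}(n)$ is symmetric in $j,k$, the operators $\hat p_j=X_j+\sigma_j(n)$ commute for each fixed $n$. Define $\Phi_n$ by
\begin{align}
e^{\Phi_n}=\exp\Big(\frac12\sum_{j,k\ge0}s_{jk}\hat p_j\hat p_k\Big)\,1. \label{Phi}
\end{align}
The exponent raises degrees, so $\Phi_n$ is a power series without constant term. We have $\Phi_0=0$, and $\Phi_K=\frac12\sum s_{jk}\tr L^j\tr L^k$ is conserved by the flows. Set
\begin{align}
\begin{aligned}
\widetilde R_n&=R_ne^{\Delta\Phi_n},& A_j(n)&=(L^j)_{nn}+X_j(\Phi_{n+1}-\Phi_n),\\
\widetilde U_n&=A_1(n),\qquad&\Omega_{jk}(n)&=\Omega^0_{jk}(n)+X_jX_k\Phi_n.
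\end{aligned}\label{tilde}
\end{align}
The series $\widetilde U,\widetilde R$ are formal coordinates on the chain. In these coordinates the derivations $X_j$ satisfy all the identities in (ii).

The lowest terms of $A_j$ and $\Omega_{jk}$ are as required in (i). On the chain of length one, $A_j=\widetilde U_0^j$. Give $s_{jk}$ the weight $j+k$. Then the terms which exceed the lowest degree by $d$ have coefficients which are polynomials of weight $d$ in $s$.

\subsection{Justification of locality}

By Lemma \ref{cut}, the following lemma shows that (\ref{tilde}) defines a valence independent lattice $\LL_s$.

\begin{lemma}\label{local}
As functions of $\widetilde U,\widetilde R$, the families $A_j(n)$ and $\Omega_{jk}(n)$ respect cuts.
\end{lemma}
\begin{proof}
Set $R_a=0$, which is the same as $\widetilde R_a=0$. We mark objects of the left piece by one prime and objects of the right piece by two, keeping the original numbering of sites. Thus $X_j=X_j'+X_j''$.

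For $n\le a$ we have $\Phi_n=\Phi_n'$. This proves the claim on the left piece, and shows that $\Omega_{jk}(a)=0$.

For $n\ge a$ we have $\hat p_j=\tr(L')^j+X_j'+\hat p_j''$. The term $X_j'$ can be dropped in (\ref{Phi}), because it kills both the traces of $L'$ and the variables of the right piece. Put
\begin{align}
\zeta_k=\sum_js_{jk}\tr(L')^j,\qquad Y=\sum_k\zeta_kX_k'',\qquad g_n=\sum_k\zeta_k\sigma_k''(n),\qquad\Theta=e^Y. \label{Theta}
\end{align}
The map $\Theta$ is a continuous ring automorphism which commutes with every $X_j$. Expanding the quadratic form in (\ref{Phi}) gives $e^{\Phi_n}=e^{\Phi_a}e^{Y+g_n}e^{\Phi_n''}$. Equivalently,
\begin{align*}
\Phi_n=\Phi_a+\int_0^1e^{rY}g_n\,dr+\Theta\Phi_n''.
\end{align*}
The Toda equations give $\Delta g_n=Y\log R_n$ for $n>a$, and $X_jg_n=Y\sigma_j''(n)$. Since $\int_0^1e^{rY}Y\,dr=\Theta-1$, we obtain
\begin{align}
\widetilde R_n=\Theta\widetilde R_n'',\qquad\widetilde U_n=\Theta\widetilde U_n'',\qquad A_j(n)=\Theta A_j''(n),\qquad\Omega_{jk}(n)=\Theta\Omega_{jk}''(n) \label{right}
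\end{align}
at all sites and bonds of the right piece. Now apply $\Theta$ to the formulas expressing $A_j''$ and $\Omega_{jk}''$ in terms of $\widetilde U'',\widetilde R''$. It follows that the same formulas express $A_j$ and $\Omega_{jk}$ in terms of $\widetilde U,\widetilde R$.
\end{proof}

In other words, the eigenvalues of the left piece act on the right piece only by changing its potential, and the equations do not depend on the potential.

\subsection{The partition function}

Let $Z_N^0$ be the integral (\ref{ZN}) without interaction, and let $L$ be its Jacobi matrix. By (\ref{toda}), $\partial_j(Z_N^0f)=Z_N^0\,\hat p_jf$ for every polynomial $f$ in the entries of $L$, where $\hat p_j$ is taken at $n=N$. Interpret $\partial_0$ as multiplication by $N$. Then, as in \cite{K2},
\begin{align*}
Z_N=\exp\Big(\frac12\sum s_{jk}\partial_j\partial_k\Big)Z_N^0=Z_N^0\,e^{\Phi_N}.
\end{align*}
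The coefficient in $\Phi_N$ of a given monomial in $s$ is a polynomial in finitely many entries of $L$. It can be computed on any sufficiently long chain. Hence the fields (\ref{UR}) of the interacting model are $\widetilde U_N,\widetilde R_N$, and (\ref{tilde}) is exactly (\ref{lattice}). This proves Theorem \ref{main}(a).

\section{Rigidity of the Toda flows on three or more sites}

The purpose of this section is Lemma \ref{rigid}, which is the main step in the classification. We describe the isospectral varieties in section 3.1. We integrate closed one-forms on them in section 3.2, and apply this to deformations of the flows in section 3.3.

Fix $K\ge2$. Let $\PP_K$ be the polynomial ring of the chain of length $K$, and put $\Pi=R_1\cdots R_{K-1}$.

\subsection{Spectral coordinates}

Write $\chi(\lambda)=\det(\lambda-L)$ and $((\lambda-L)^{-1})_{00}=Q(\lambda)/\chi(\lambda)$. Let $T_n$ be the $n\times n$ Hankel determinant of the moments $(L^j)_{00}$. We use the classical solution of the open Toda chain by continued fractions \cite{Moser,Deift}, in the following form.

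The map $L\mapsto(\chi,Q)$ identifies $\{\Pi\ne0\}$ with the set of pairs of monic polynomials, of degrees $K$ and $K-1$, for which $T_1\cdots T_K\ne0$. On this set $Q$ is prime to $\chi$. We have
\begin{align}
T_n=\prod_{0<m<n}R_m^{n-m},\qquad X_j\chi=0,\qquad X_jQ\equiv\big(\lambda^j-(L^j)_{00}\big)Q\pmod\chi. \label{spec1}
\end{align}
Suppose that $\chi$ has simple roots $\lambda_1,\dots,\lambda_K$. Write $Q/\chi=\sum w_i/(\lambda-\lambda_i)$, so that $\sum w_i=1$. For $I\subset\{1,\dots,K\}$ put $w_I=\prod_{i\in I}w_i\prod_{i<i'\in I}(\lambda_i-\lambda_{i'})^2$, and put $\theta_i=\log(w_i/w_K)$. Then
\begin{align}
T_n=\sum_{|I|=n}w_I,\qquad U_0+\dots+U_{n-1}=\sum_{|I|=n}\frac{w_I}{T_n}\sum_{i\in I}\lambda_i,\qquad X_j\theta_i=\lambda_i^j-\lambda_K^j. \label{spec2}
\end{align}

Let $\XX_\chi$ be the variety of chains with characteristic polynomial $\chi$, and let $\XX_\chi^\circ$ be the part where $\Pi\ne0$. By (\ref{spec1}), the fields $X_1,\dots,X_{K-1}$ form a frame on $\XX_\chi^\circ$.

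\begin{lemma}\label{fibre}
\begin{itemize}
\item[(a)] For every $\chi$, the variety $\XX_\chi$ is irreducible and $\XX_\chi^\circ$ is dense in it. A regular function on $\XX_\chi$ which is divisible by $\Pi$ and killed by $X_1,\dots,X_{K-1}$ is zero.
\item[(b)] If $\chi$ has simple roots, then $\XX_\chi$ is smooth, and $\Pi=0$ is a reduced divisor with normal crossings. Its components $D_J$ are indexed by the nonempty proper subsets $J$ of $\{1,\dots,K\}$. The order of $w_i$ along $D_J$ is $0$ if $i\in J$ and $1$ otherwise. The order of $T_n$ is $\max(n-|J|,0)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The variety $\XX_\chi$ is defined by $K$ equations in $2K-1$ variables, so each component has dimension at least $K-1$. The part where $\Pi=0$ is nonempty. It is a finite union of products of varieties $\XX^\circ$ for shorter chains, so it has dimension at most $K-2$. Hence $\XX_\chi^\circ$, which is open in an affine space, is dense. A function killed by the frame is constant, and the constant is zero if the function vanishes where $\Pi=0$.

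(b) Consider a stratum on which a given set of the $R_a$ vanish and the others do not. On it the map to the eigenvalues is a product of submersions, one for each piece. So the $\lambda_i$ and the vanishing $R_a$ have independent differentials. This gives smoothness and normal crossings.

The component $D_J$ is the set where $R_{|J|}=0$ and the left piece has the eigenvalues $\lambda_i$ with $i\in J$. It is irreducible by (a). The order of $T_n$ is given by (\ref{spec1}). On $D_J$ the function $Q/\chi$ is that of the left piece, so $w_i$ vanishes for $i\notin J$. The product $\prod w_i$ is a constant multiple of $T_K$, which has order $K-|J|$. This forces the stated orders of the $w_i$.
\end{proof}

Now let $\Bbbk$ be an algebraic closure of the field generated over $\C$ by $\tr L,\dots,\tr L^K$. Put
\begin{align*}
\OO=\PP_K\otimes_{\C[\tr L,\dots,\tr L^K]}\Bbbk.
\end{align*}
This is the coordinate ring of the generic variety $\XX_\chi$. Lemma \ref{fibre} applies to it, since $\Bbbk$ is isomorphic to $\C$ as a field. Every derivation of $\PP_K$ extends uniquely to $\OO$, and the $X_j$ kill $\Bbbk$.

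\subsection{Integration of closed forms}

\begin{lemma}\label{poincare}
Let $K\ge3$. Suppose that $b_j\in\Pi\OO$ satisfy $X_jb_k=X_kb_j$ for all $j,k\ge1$. Then there is $f\in\Pi\OO$ with $X_jf=b_j$ for all $j$.
\end{lemma}
\begin{proof}
Define a one-form $\omega$ on $\XX_\chi^\circ$ by $\omega(X_j)=b_j$ for $j<K$. It is closed, because the $X_j$ commute. By (\ref{spec2}), the dual frame consists of constant combinations of the $d\theta_i$. These have logarithmic poles along $\Pi=0$, by Lemma \ref{fibre}(b). Since $\Pi$ divides each $b_j$, the form $\omega$ is regular on $\XX_\chi$, and its pullback to each $D_J$ is zero.

The set $\XX_\chi^\circ$ is the affine space $\sum w_i=1$ with the hypersurfaces $w_i=0$ and $T_n=0$, $1<n<K$, removed. Each of these $T_n$ is irreducible. Indeed, it is homogeneous and has degree one in each $w_i$. A factorization would split the variables into two sets, with all monomials having the same degree in the first set. This is impossible, since every $I$ of size $n$ occurs in $T_n$.

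The first algebraic de Rham cohomology of the complement of a hypersurface in affine space is spanned by the logarithmic differentials of its irreducible components. So there are constants $c_i,\kappa_n$ and a regular function $f$ on $\XX_\chi^\circ$ with
\begin{align*}
\omega=df+\sum_{i=1}^Kc_i\,d\log w_i+\sum_{n=2}^{K-1}\kappa_n\,d\log T_n.
\end{align*}
The residue of $\omega$ along $D_J$ vanishes, which means that
\begin{align*}
\sum_{i\notin J}c_i+\sum_{n=2}^{K-1}\kappa_n\max(n-|J|,0)=0.
\end{align*}
Taking $|J|=K-1$ gives $c_i=0$ for all $i$. Taking $|J|=K-2,\dots,1$ in turn gives $\kappa_n=0$ for all $n$. Thus $\omega=df$, and $f$ has no poles because $df$ has none.

The function $f$ is constant on each $D_J$. The divisors $D_J$ and $D_{J'}$ meet whenever $J\subset J'$. For $K\ge3$, any two nonempty proper subsets are linked by a sequence of such inclusions. So $f$ is constant on the whole divisor $\Pi=0$. After subtracting this constant we have $f\in\Pi\OO$.

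Finally, for $j\ge K$ the function $b_j-X_jf$ lies in $\Pi\OO$ and is killed by $X_1,\dots,X_{K-1}$. It vanishes by Lemma \ref{fibre}(a).
\end{proof}

For $K=2$ the divisor consists of two points, and the lemma fails. This failure is the source of the pair interaction in Theorem \ref{main}(b).

\subsection{Deformations of the flows}

Call a derivation $W$ of $\PP_K$ \emph{small} if all $WU_n$ and $W\log R_n$ lie in $\Pi\PP_K$.

\begin{lemma}\label{rigid}
For $K\ge2$, a small derivation which commutes with $X_1,\dots,X_{K-1}$ is zero. For $K\ge3$, suppose that $Y_1,Y_2,\dots$ are small derivations with $[X_j,Y_k]=[X_k,Y_j]$. Then there is a small derivation $W$ with $Y_j=[X_j,W]$ for all $j$.
\end{lemma}
\begin{proof}
We first solve the problem over $\OO$, and then remove denominators. Call a $\C$-linear derivation $W$ of the fraction field of $\OO$ small if $WU_n$ and $W\log R_n$ lie in $\Pi\OO$.

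\emph{Step 1: $W$ is small if and only if all $W\lambda_i$ and $W\theta_i$ lie in $\Pi\OO$.} A small derivation maps $\OO$ into $\Pi\OO$, and each $w_i$ is locally a unit times a monomial in the $R_n$. This gives one direction. For the other, note that $w_I/T_n\in\OO$ when $|I|=n$. Indeed, the order of $w_I$ along $D_J$ is $|I\setminus J|\ge\max(n-|J|,0)$. Now apply $W$ to $\log R_n=\Delta\log(T_n/w_K^n)$ and to the second formula of (\ref{spec2}). The results are combinations of the $W\lambda_i$ and $W\theta_i$ with coefficients in $\OO$.

\emph{Step 2: uniqueness.} Suppose that $W$ is small and commutes with $X_j$ for $j<K$. Then $X_jW\lambda_i=0$, so $W\lambda_i=0$ by Lemma \ref{fibre}(a). It follows that $X_jW\theta_i=W(\lambda_i^j-\lambda_K^j)=0$, so $W\theta_i=0$ too. The $\lambda_i$ and the $w_i/w_K$ with $i<K$ form a transcendence basis over $\C$. Hence $W=0$.

\emph{Step 3: existence over $\OO$.} The hypothesis gives $X_jY_k\lambda_i=X_kY_j\lambda_i$. By Lemma \ref{poincare} we can define $W\lambda_i\in\Pi\OO$ so that $X_jW\lambda_i=Y_j\lambda_i$. Next fix $i<K$, and put $\varphi_j=\lambda_i^j-\lambda_K^j$ and $b_j=Y_j\theta_i+W\varphi_j$. Then $b_j\in\Pi\OO$, and
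\begin{align*}
X_kb_j-X_jb_k=X_kY_j\theta_i+Y_k\varphi_j-X_jY_k\theta_i-Y_j\varphi_k=\big([X_k,Y_j]-[X_j,Y_k]\big)\theta_i=0.
\end{align*}
So we can define $W\theta_i\in\Pi\OO$ by $X_jW\theta_i=b_j$. The resulting derivation is small by Step 1, and it satisfies $[X_j,W]=Y_j$.

\emph{Step 4: removal of denominators.} By Step 2, $W$ is invariant under the Galois group of $\Bbbk$ over the field of traces. So there is a nonzero polynomial $\delta$ in the traces such that $W'=\delta W$ is a small derivation of $\PP_K$. Choose $\delta$ of least degree, and suppose that it has an irreducible factor $\delta_0$. Let $\chi$ be a general complex point of the hypersurface $\delta_0=0$. It has at least $K-1$ distinct roots. We claim that $W'$ vanishes along $\XX_\chi$.

Along $\XX_\chi$ we have $[X_j,W']=\delta Y_j=0$. Lemma \ref{fibre}(a) gives $W'\tr L^k=0$ there, so $W'$ is tangent to $\XX_\chi^\circ$. It commutes with the frame, so $W'=\sum_{j=1}^{K-1}c_jX_j$ with constant $c_j$. Put $f(\lambda)=\sum c_j\lambda^j$. By density,
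\begin{align*}
W'\log R_n=f(L)_{nn}-f(L)_{n-1,n-1}\qquad\text{on all of }\XX_\chi.
\end{align*}
The left side vanishes where $\Pi=0$. At a point where all $R_n=0$, this shows that $f$ takes the same value at all roots of $\chi$.

If $\chi$ has a double root $\lambda_*$, we also use a point with $U_0=\lambda_*-1$, $U_1=\lambda_*+1$, $R_1=-1$ and all other $R_n=0$. There $\Pi=0$, because $K\ge3$. Also $f(L)_{11}-f(L)_{00}=2f'(\lambda_*)$, so $f'(\lambda_*)=0$. In either case $f$ is congruent to a constant modulo $\chi$. Since $\deg f<K$ and $f(0)=0$, we get $f=0$. This proves the claim.

The polynomial $\delta_0$ is squarefree in $\PP_K$, because $(\chi,Q)$ are coordinates on $\{\Pi\ne0\}$ and each $\XX_\chi^\circ$ is dense in $\XX_\chi$. The polynomials $W'U_n/\Pi$ and $(W'\log R_n)/\Pi$ vanish on a dense subset of $\{\delta_0=0\}$, so they are divisible by $\delta_0$. This contradicts the choice of $\delta$. Hence $\delta$ is constant.
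\end{proof}

\section{Classification of valence independent lattices}

We now prove Theorem \ref{main}(b). We compare a given lattice $\LL$ with $\LL_s$ one degree at a time, and within each degree one chain length at a time. In section 4.1 we write down the equations satisfied by the difference. In section 4.2 we use the chain of length two to determine $s$. In section 4.3 we show that longer chains impose no further condition.

\subsection{The defect}

Say that $\LL$ and $\LL_s$ \emph{agree to order $d$} if their series $A_j$ agree in degrees below $j+d$, and their series $\Omega_{jk}$ agree in degrees below $j+k+d$. Any two lattices agree to order $1$.

Assume agreement to order $d$. Let $\eta_j$ and $E_{jk}$ be the parts of degrees $j+d$ and $j+k+d$ of the differences, taken as $\LL$ minus $\LL_s$. We call them the \emph{defect}. Note that $\eta_1=0$. The leading difference of the flows is
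\begin{align*}
Y_j\log R_n=\eta_j(n)-\eta_j(n-1),\qquad Y_jU_n=E_{1j}(n+1)-E_{1j}(n).
\end{align*}
Subtracting condition (ii) for the two lattices gives
\begin{align}
[X_j,Y_k]=[X_k,Y_j],\qquad X_k\eta_j(n)+Y_k(L^j)_{nn}=E_{jk}(n+1)-E_{jk}(n). \label{cocycle}
\end{align}

Two moves preserve agreement to order $d$. The first adds to $s$ a symmetric homogeneous polynomial of degree $d$. The second transforms $\LL$ by a homogeneous bond series $G$ of degree $d$. To leading order this changes the variables by the derivation
\begin{align*}
W_G\log R_n=\Delta G(n),\qquad W_GU_n=X_1\big(G(n+1)-G(n)\big).
\end{align*}
It therefore adds $[X_j,W_G]$ to $Y_j$, and adds $X_1^2G-R_0\Delta G$ to $E_{11}$.

By (i), the defect vanishes on the chain of length one. Suppose that it vanishes on all chains shorter than $K$. Since it respects cuts, on the chain of length $K$ all $\eta_j(n)$ and $E_{jk}(n)$ are divisible by $\Pi$. Thus the $Y_j$ are small.

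\begin{lemma}\label{enough}
In this situation, if all $Y_j$ vanish on the chain of length $K$, then so does the defect.
\end{lemma}
\begin{proof}
Since $Y_j\log R_n=0$, the polynomial $\eta_j(n)$ is independent of $n$. Summing the second equation of (\ref{cocycle}) over $n$ gives $X_k\eta_j(n)=0$. So $\eta_j(n)=0$ by Lemma \ref{fibre}(a). The same equation now gives $E_{jk}(n)=E_{jk}(0)=0$.
\end{proof}

\subsection{The chain of length two}

Write $R=R_1$, $v=U_1-U_0$ and $\delta=v^2+4R=(\lambda_1-\lambda_2)^2$. Then $X_1R=vR$ and $X_1v=-2R$. Let $\Lambda=\C[U_0+U_1,\delta]$ be the ring of symmetric polynomials in $\lambda_1,\lambda_2$. The ideal $R\PP_2$ is a free $\Lambda$-module with basis $R^m,vR^m$ for $m\ge1$.

On this chain the second move changes $\Omega_{11}(1)$ by $\mathcal LG=X_1^2G+2RG$, where $G$ is any element of $R\PP_2$ of degree $d$. The operator $\mathcal L$ is $\Lambda$-linear, and
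\begin{align*}
\mathcal L(R^m)&=m^2\delta R^m-2(m+1)(2m-1)R^{m+1},\\
\mathcal L(vR^m)&=m^2\delta\,vR^m-2m(2m+3)\,vR^{m+1}.
\end{align*}
The last coefficients are nonzero for $m\ge1$. Hence $\mathcal L$ is injective on $R\PP_2$, and
\begin{align}
R\PP_2=\mathcal L(R\PP_2)\oplus\Lambda R\oplus\Lambda vR. \label{split}
\end{align}

Now consider the first move $s\mapsto s+r$, and put $f(\lambda)=\frac12r(\lambda,\lambda)$. By (\ref{Phi}), the changes of $\Phi_1$ and $\Phi_2$ in degree $d$ are $f(L)_{00}$ and $r(\lambda_1,\lambda_2)+\tr f(L)$. So the change of $\Omega_{11}(1)$, as a function of the new variables, is
\begin{align}
X_1^2f(L)_{00}-R\big(r(\lambda_1,\lambda_2)+f(L)_{11}-f(L)_{00}\big)=-R\,r(\lambda_1,\lambda_2). \label{move}
\end{align}
To see the equality, write $f(L)$ as a $\Lambda$-linear combination of $1$ and $L$, and use $X_1^2U_0=vR$.

By (\ref{split}) and (\ref{move}), the two moves reduce $E_{11}(1)$ to $\kappa vR$ with $\kappa\in\Lambda$. Take $j=2$ and $k=1$ in the second equation of (\ref{cocycle}), and sum over the two sites. With $\eta=\eta_2(0)+\eta_2(1)$ this gives
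\begin{align*}
X_1\eta=-Y_1\tr L^2=2\kappa v^2R.
\end{align*}
On an isospectral curve $v$ is a coordinate and $X_1=-2R\,d/dv$, so $d\eta/dv=-\kappa v^2$. But $\eta$ is divisible by $R$, and so vanishes at both $v=\sqrt\delta$ and $v=-\sqrt\delta$. Hence $\kappa=0$.

We now have $Y_1=0$ on this chain, so $[X_1,Y_j]=0$ by (\ref{cocycle}). Lemma \ref{rigid} gives $Y_j=0$ for all $j$. By Lemma \ref{enough}, the defect vanishes on the chain of length two.

\subsection{Longer chains}

Let $K\ge3$, and suppose that the defect vanishes on shorter chains. Lemma \ref{rigid} gives a small derivation $W$ with $Y_j=[X_j,W]$. By its uniqueness, $W$ is homogeneous of degree $d$. Solve the linear system
\begin{align*}
\Delta G_n=W\log R_n\quad(0<n<K),\qquad G_0=G_K=0.
\end{align*}
The $G_n$ lie in $\Pi\PP_K$ and have degree $d$. So there is a bond series $G$, consisting of monomials of length $K$, with $G(n)=G_n$ on this chain. It vanishes on shorter chains.

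We check that $W=W_G$. The two agree on the $R_n$. The equation $[X_1,W]\log R_n=Y_1\log R_n=0$ reads $W(U_n-U_{n-1})=X_1\Delta G_n$. Thus $(W-W_G)U_n$ is independent of $n$, and its sum over $n$ is $W\tr L$. But $X_jW\tr L=Y_j\tr L=0$, so $W\tr L=0$ by Lemma \ref{fibre}(a). Hence $W=W_G$.

Transforming $\LL$ by $-G$ therefore makes all $Y_j$ vanish on the chain of length $K$. By Lemma \ref{enough} the defect then vanishes there.

\subsection{Proof of Theorem \ref{main}(b)}

If $2(K-1)>d$, then the series $G$ of section 4.3 is zero, because $\Pi$ has degree $2(K-1)$. So finitely many moves remove the defect on all chains. By Lemma \ref{cut} the lattices then agree to order $d+1$. We repeat this for $d=1,2,\dots$, starting from $s=0$. The changes in $s$ and the successive transformations have increasing degrees, so they converge. In the limit, $\LL$ is equivalent to $\LL_s$.

For uniqueness, suppose that $G$ transforms $\LL_s$ into $\LL_{s'}$ with $s'\ne s$. Restrict to the chain of length two. Let $d$ be the least degree in which $s'-s$ or $G(1)$ is nonzero, and let $r$ and $G_d$ be their parts of that degree. Comparing $\Omega_{11}(1)$ gives $\mathcal LG_d=-R\,r(\lambda_1,\lambda_2)$. By (\ref{split}) and the injectivity of $\mathcal L$, both $r$ and $G_d$ vanish. This is a contradiction. \qed

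\section{Formulas for $h(\lambda)$ and $e_g$}

This section proves Theorem \ref{genus}. In section 5.1 we recall what is needed about the model without interaction. In section 5.2 we express $e_g$ through that model at a shifted potential. The shift depends on $x$, so there are two different $x$-derivatives, and section 5.3 converts one into the other.

\subsection{The model without interaction}

Let $f_g(x,\tau)$ be the generating functions (\ref{top}) for $s=0$, with times $\tau_j$. In this section $\partial_j=\partial/\partial\tau_j$, and $D$ is the $x$-derivative at fixed $\tau$. The moments of $x\psi$ are $m_j=\partial_jf_0$. We use the standard planar formulas \cite{ACKM,Eyn}
\begin{align}
D(hy)=\frac2y,\qquad\partial_j(hy)=\frac{2q_j}y,\qquad Dm_j=a_j,\qquad\partial_km_j=C_{jk},\qquad D^2f_0=\log\frac zx. \label{planar}
\end{align}
We also use the results recalled in section 1.1. The function $f_1$ is given by (\ref{waters}), with $D$ as the derivative. For $g\ge2$, the difference $f_g-\gamma_gx^{2-2g}$ is a polynomial in $z^{\pm1}$, in $((Dz)^2-z(Du)^2)^{-1}$, and in $D^ru,D^rz$ for $1\le r\le3g-2$ \cite{ACKM,W1,Yang}.

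Equality of mixed partial derivatives in (\ref{planar}) gives
\begin{align}
\partial_j\log z=Da_j,\qquad\partial_ja_k=DC_{jk},\qquad\text{and in particular}\qquad\partial_ju=DC_{1j}. \label{mixed}
\end{align}
Multiply the first two formulas of (\ref{planar}) by $y$, and evaluate at $\alpha_\pm$. This gives
\begin{align}
\partial_j\alpha_\pm=q_j(\alpha_\pm)\,D\alpha_\pm. \label{speeds}
\end{align}
The series $u,z,Du,Dz$ are algebraically independent, since to first order they are $\tau_1$, $x$, $6\tau_3$ and $1+2\tau_2$. So we may compare coefficients of $D\alpha_\pm$ in (\ref{mixed}). With $\partial_\pm=\partial/\partial\alpha_\pm$ we obtain
\begin{align}
\partial_\pm a_j=q_j(\alpha_\pm)\,\partial_\pm\log z,\qquad\partial_\pm C_{jk}=q_j(\alpha_\pm)q_k(\alpha_\pm)\,\partial_\pm\log z. \label{rauch}
\end{align}

All our series lie in $\C[t_0,t_3,t_4,\dots][[x,t_1,t_2]]$. By Euler's formula, a map of fixed genus with a vertex of large valence has many faces or many leaves. So $\partial_{j_1}\cdots\partial_{j_r}f_g$ tends to zero in this ring as $j_1+\dots+j_r\to\infty$, for fixed $r$ and $g$. Also $m_j$ and $C_{jk}$ lie in the ideal $(x,t_1,t_2)$. For these reasons the sums below converge for arbitrary complex $s_{jk}$.

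\subsection{Expansion about the shifted potential}

The equation $\tau=t+s\,m(x,\tau)$ has a unique solution $\tau(x,t)$, obtained by iteration. It is the condition defining the equilibrium measure in section 1.2. Thus $u,z,h$ are those of the model without interaction, taken at $(x,\tau)$.

Let $Z^0=\exp\sum\epsilon^{2g-2}f_g$, and let $\langle\cdot\rangle$ denote expectation for a formal Gaussian vector $\xi$ with covariance $s$. The interacting partition function is
\begin{align*}
\big\langle Z^0(t+\epsilon\xi)\big\rangle=\Big\langle Z^0(\tau+\epsilon\xi)\exp\Big(-\frac{m\cdot\xi}\epsilon-\frac{m\cdot sm}{2\epsilon^2}\Big)\Big\rangle,
\end{align*}
where we have shifted $\xi$ by $sm/\epsilon$. Expand $\log Z^0$ in powers of $\xi$. The linear term of $f_0$ cancels. Its quadratic term $\frac12\xi\cdot C\xi$ changes the covariance to $P$, and contributes the factor $\det(1-sC)^{-1/2}$. By Wick's theorem,
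\begin{align}
e_0=f_0-\tfrac12m\cdot sm,\qquad e_1=f_1-\tfrac12\log\det(1-sC),\qquad e_g=\sum_\Gamma\frac{\operatorname{wt}(\Gamma)}{|\operatorname{Aut}\Gamma|}\quad(g\ge2), \label{wick}
\end{align}
with the right sides evaluated at $(x,\tau)$.

The last sum is the usual finite sum over connected stable graphs. A vertex has a genus $g'$ and a valence $r$ with $2g'-2+r>0$. The genera of the vertices and the first Betti number of $\Gamma$ add up to $g$. The weight is the product of a factor $\partial_{j_1}\cdots\partial_{j_r}f_{g'}$ for each vertex and a factor $P_{jk}$ for each edge, summed over all indices.

\subsection{Change of derivative}

Let $\partial_x$ be the derivative at fixed $t$. Differentiating the equation for $\tau$ gives $\partial_x\tau=s(a+C\partial_x\tau)$. Hence $\partial_x\tau=Pa$, and
\begin{align}
\partial_x=D+\sum_j(Pa)_j\partial_j. \label{chain}
\end{align}

By (\ref{planar}) and (\ref{chain}) we have $\partial_x(hy)=2H/y$, that is,
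\begin{align*}
\big(4z-(\lambda-u)^2\big)\partial_xh+\big(2z_x+(\lambda-u)u_x\big)h=2H.
\end{align*}
The coefficient of $(\lambda-\alpha_+)^k$ in this equation is (\ref{hrec}). Next, (\ref{wick}) gives $\partial_xe_0=Df_0$. A second differentiation gives (\ref{e0}).

From (\ref{speeds}) and (\ref{chain}) we get $\partial_x\alpha_\pm=H(\alpha_\pm)D\alpha_\pm$. Since $z_x^2-zu_x^2=-z\,\partial_x\alpha_+\,\partial_x\alpha_-$, it follows that
\begin{align}
z_x^2-zu_x^2=H(\alpha_+)H(\alpha_-)\big((Dz)^2-z(Du)^2\big). \label{disc}
\end{align}
The factor $H(\alpha_+)H(\alpha_-)$ is a series in $u,z$ with constant term $1$. Differentiate $\rho=a\cdot Pa$, using (\ref{rauch}) and $\partial_\pm P=P(\partial_\pm C)P$. The result is $\partial_\pm\rho=(H(\alpha_\pm)^2-1)\partial_\pm\log z$, or
\begin{align*}
H(\alpha_\pm)^2=1+z\rho_z\pm\sqrt z\,\rho_u.
\end{align*}
Together with (\ref{waters}), (\ref{wick}) and (\ref{disc}), this proves (\ref{e1}).

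\subsection{Proof of formula (\ref{eg}) and of the bijection}

By (\ref{mixed}), each $\partial_j$ acts on expressions in $D^ru,D^rz$ and raises their differential order by at most one. A vertex factor in (\ref{wick}) therefore has order at most $3g'-2+r$, which is at most $3g-2$. Its denominator is a power of $z((Dz)^2-z(Du)^2)$, bounded in terms of $g$. Its numerator involves a finite set of monomials in the derivatives, independent of the indices $j_1,\dots,j_r$.

The coefficients of these monomials tend to zero in $\C[[u,z]]$ as the indices grow, because $a_j$ and $C_{1j}$ are homogeneous of degrees $j$ and $j+1$. So the sums over indices converge. This proves (\ref{eg}) with $D$ in place of $\partial_x$.

By (\ref{mixed}) and (\ref{chain}), there is a $2\times2$ matrix $\mathcal M$ over $\C[[u,z]]$ with $\partial_x(u,z)^T=\mathcal M\,D(u,z)^T$. Its determinant is the unit $H(\alpha_+)H(\alpha_-)$. By induction, $\partial_x^r(u,z)^T-\mathcal M^rD^r(u,z)^T$ is a polynomial over $\C[[u,z]]$ in $D$-derivatives of order less than $r$. This triangular system can be inverted. So the $D$-derivatives are polynomials over $\C[[u,z]]$ in $\partial_x$-derivatives of no higher order. With (\ref{disc}), this proves (\ref{eg}).

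Finally, the part of $\rho$ of degree $d$ is $\sum_{j+k=d}s_{jk}a_ja_k$, plus terms involving only the parts of $s$ of lower degree. This sum is the average of the degree $d$ part of $s(\lambda,\mu)$, when $\lambda$ and $\mu$ are independent with the arcsine law on $[\alpha_-,\alpha_+]$. The average of $(\lambda+\mu)^{d-2i}(\lambda-\mu)^{2i}$ is a positive multiple of $u^{d-2i}z^i$, plus terms divisible by $z^{i+1}$. So in each degree the linear part of $s\mapsto\rho$ is triangular and invertible. Hence $s\mapsto\rho$ is a bijection. \qed

\section{Special case of a Hamiltonian lattice}

We prove Theorem \ref{ham}. For $s=-\nn\log(1-c(\lambda+\mu))$ its hypothesis holds with $b=2c$, since the series in question is then the constant $2\nn c$.

The Toda chain has two compatible Poisson brackets \cite{Suris}. Their nonzero values are
\begin{align*}
\{R_n,U_n\}_1&=R_n,&\{R_n,U_{n-1}\}_1&=-R_n,\\
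\{R_n,U_n\}_2&=R_nU_n,&\{R_n,U_{n-1}\}_2&=-R_nU_{n-1},\\
\{U_{n-1},U_n\}_2&=R_n,&\{R_n,R_{n+1}\}_2&=R_nR_{n+1}.
\end{align*}
Put $\{\,,\}=\{\,,\}_1-b\{\,,\}_2$. If $(1-b\lambda)\varphi'(\lambda)=\sum c_j\lambda^j$, then
\begin{align}
\{f,\tr\varphi(L)\}=\sum_jc_jX_jf. \label{hamflow}
\end{align}
Thus each $X_j$ has a Hamiltonian which is a formal linear combination of traces.

Write $(1-b\lambda)\partial_\lambda s=\sum\beta_{jk}\lambda^j\mu^k$. The hypothesis says that $\beta_{jk}=-\beta_{kj}$ for $j,k\ge1$. On each chain define
\begin{align*}
\{f,g\}_s=\{f,g\}-\sum_{j,k\ge1}\beta_{jk}\,X_jf\,X_kg.
\end{align*}
This satisfies the Jacobi identity, because the $X_j$ commute and preserve $\{\,,\}$. Formula (\ref{hamflow}) holds for the new bracket too, since the $X_j$ kill traces. By (\ref{tilde}), $\tr L^j=\sum_nA_j(n)$. So these quantities are in involution, and they generate the flows of $\LL_s$.

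It remains to show that the bracket is local in the variables $\widetilde U,\widetilde R$. Every bracket with $\widetilde R_a$ is divisible by $\widetilde R_a$. Set $R_a=0$, and use the notation (\ref{Theta}). Let $f$ be a function of the left piece, and let $g_1,g_2$ be functions of the right piece. By (\ref{hamflow}), $\{f,\zeta_k\}=\sum_j\beta_{jk}X_jf$. Also $\partial(\Theta g_1)/\partial\zeta_k=X_k\Theta g_1$. Therefore
\begin{align*}
\{f,\Theta g_1\}=\sum_{j,k\ge1}\beta_{jk}\,X_jf\,X_k\Theta g_1,\qquad\text{that is,}\qquad\{f,\Theta g_1\}_s=0.
\end{align*}
The $\zeta_k$ are in involution, and the $X_k''$ preserve the bracket of the right piece. Hence $\{\Theta g_1,\Theta g_2\}_s=\Theta\{g_1,g_2\}_s$.

By (\ref{right}), these two facts say that on $\widetilde R_a=0$ the bracket, written in the variables $\widetilde U,\widetilde R$, is the product of the brackets of the two pieces. The argument of Lemma \ref{cut} now applies. Each monomial in the bracket of two variables is connected, on an interval which contains both variables, and its coefficient does not depend on the chain. So the bracket is translation invariant and has finite range in each degree. \qed

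\begin{thebibliography}{99}

\bibitem{ACKM} J. Ambj\o rn, L. Chekhov, C. Kristjansen and Yu. Makeenko, Matrix model calculations beyond the spherical limit, \emph{Nucl. Phys. B} 404 (1993).

\bibitem{BBL} T. Bargheer, N. Beisert and F. Loebbert, Long-range deformations for integrable spin chains, \emph{J. Phys. A} 42 (2009), arXiv:0902.0956.

\bibitem{BE} G. Borot and B. Eynard, Enumeration of maps with self avoiding loops and the $O(n)$ model on random lattices of all topologies, \emph{J. Stat. Mech.} (2011), arXiv:0910.5896.

\bibitem{BEO} G. Borot, B. Eynard and N. Orantin, Abstract loop equations, topological recursion and new applications, \emph{Commun. Number Theory Phys.} 9 (2015).

\bibitem{BPS} A. Buryak, H. Posthuma and S. Shadrin, A polynomial bracket for the Dubrovin--Zhang hierarchies, \emph{J. Differential Geom.} 92 (2012).

\bibitem{CHHL} X.-K. Chang, Y. He, X.-B. Hu and S.-H. Li, Partial-skew-orthogonal polynomials and related integrable lattices with Pfaffian tau-functions, \emph{Comm. Math. Phys.} 364 (2018).

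\bibitem{Deift} P. Deift, \emph{Orthogonal Polynomials and Random Matrices: A Riemann--Hilbert Approach}, Courant Lecture Notes 3, 1999.

\bibitem{DDY} B. Doyon, J. Durnin and T. Yoshimura, The space of integrable systems from generalised $T\bar T$-deformations, arXiv:2105.03326.

\bibitem{DLYZ} B. Dubrovin, S.-Q. Liu, D. Yang and Y. Zhang, Hodge integrals and tau-symmetric integrable hierarchies of Hamiltonian evolutionary PDEs, \emph{Adv. Math.} 293 (2016).

\bibitem{Eyn} B. Eynard, \emph{Counting Surfaces}, Birkh\"auser, 2016.

\bibitem{EK1} B. Eynard and C. Kristjansen, Exact solution of the $O(n)$ model on a random lattice, \emph{Nucl. Phys. B} 455 (1995), arXiv:hep-th/9506193.

\bibitem{EK2} B. Eynard and C. Kristjansen, More on the exact solution of the $O(n)$ model on a random lattice and an investigation of the case $|n|>2$, \emph{Nucl. Phys. B} 466 (1996), arXiv:hep-th/9512052.

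\bibitem{HI} F. Hern\'andez Iglesias, A proof of the Hodge universality conjecture at nonzero dispersion, arXiv:2609.11469.

\bibitem{K1} I. Kostov, $O(n)$ vector model on a planar random lattice: spectrum of anomalous dimensions, \emph{Mod. Phys. Lett. A} 4 (1989).

\bibitem{K2} I. Kostov, Bilinear functional equations in 2D quantum gravity, arXiv:hep-th/9602117.

\bibitem{Moser} J. Moser, Finitely many mass points on the line under the influence of an exponential potential: an integrable system, \emph{Lecture Notes in Physics} 38, Springer, 1975.

\bibitem{Suris} Yu. Suris, \emph{The Problem of Integrable Discretization: Hamiltonian Approach}, Birkh\"auser, 2003.

\bibitem{VMSM} S. Vanovac, C. McCarthy, F. M. Surace and O. I. Motrunich, Weak integrability breaking perturbations in classical integrable models on the lattice, arXiv:2603.11712.

\bibitem{W1} P. Waters, Valence independent formula for the equilibrium measure, arXiv:1410.8150.

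\bibitem{W2} P. Waters, Solution of string equations for asymmetric potentials, arXiv:1506.06824.

\bibitem{Yam} R. Yamilov, Symmetries as integrability criteria for differential difference equations, \emph{J. Phys. A} 39 (2006).

\bibitem{Yang} D. Yang, GUE via Frobenius manifolds. I. From matrix gravity to topological gravity and back, \emph{Acta Math. Sin. (Engl. Ser.)} 40 (2024).

\end{thebibliography}

\end{document}
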